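\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\ZS}{\underline{\mathcal{Z}}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dfn}[1]{\textbf{\textit{#1}}}

\title{A short proof of the convolution theorem\\ for fading memory functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A short elementary proof is given of the convolution theorem of Ortega and Rossmannek, which relates fading memory of a linear functional to the summability of its convolution kernel.
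The theorem is reduced to two facts about non-negative real sequences, and each is proved in a few lines, for all exponents $p \in [1,\infty]$, by summing a geometric series.
The uniform boundedness principle, the duality of sequence spaces, and the cone decomposition of the original proof are all avoided.
The theorem is obtained in full, with inputs in an arbitrary, possibly incomplete, normed space.
\end{abstract}

\noindent\textbf{Keywords:} convolution theorem, fading memory property, H\"older's inequality, impulse response, linear I/O system.


\section{Introduction}

A system has fading memory if inputs from long ago have little bearing on its present output.
For linear time-invariant systems, this property is tied to a basic question, namely whether the impulse response determines the system.
Boyd and Chua \cite{BoydChua} showed that continuity on bounded inputs does not guarantee this, and that the systems given by a convolution are exactly those that are continuous for a weighted supremum norm \cite[Thm.~5]{BoydChua}.
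Their result is known as the \dfn{convolution theorem}, and it remains a point of reference in current work on nonlinear systems \cite{Bainier}.

Ortega and Rossmannek \cite[Thm.~10]{OR} extended the theorem to weighted $\ell^p$-norms, to inputs in a normed space, and to finite-dimensional outputs.
They also found that two weak conditions, minimal continuity and the minimal fading memory property, already force the kernel to lie in $\ell^q$, where $q$ is conjugate to $p$.
Their proof, which is the only one we know of, uses the uniform boundedness principle, the duals of vector-valued sequence spaces, a partition of the codomain into cones, and additional arguments for $p=1$ and $p=\infty$.
\textit{The contribution of this note is a self-contained proof, about a page long, whose only tools are H\"older's inequality and the triangle inequality.}

The idea is to remove cancellation at the start.
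We look at one coordinate of the output and point each entry of the input in a direction on which that coordinate of the kernel is non-negative and nearly maximal.
The convolution then becomes a series of non-negative numbers, and only the amplitudes of the input remain to be chosen.
If the kernel is not in $\ell^q$, adding up finitely supported amplitudes gives an input with infinite output.
If the kernel is in $\ell^q$ and tends to zero, adding up its tails gives the weight required for fading memory.

The ingredients are classical, and only their arrangement into a proof of this theorem is claimed as new.
Aligning the input with the kernel is the usual test for bounded-input bounded-output stability; see \cite{Unser}.
Nearly maximizing directions appear in the case $p=\infty$ of \cite{OR}, and the convergence of operator series on vector-valued $\ell^p$-spaces was characterized, for Banach spaces, by Maddox \cite{Maddox}.
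For $1<p<\infty$, our first scalar fact is Landau's converse of H\"older's inequality \cite{Landau}.
Landau derived it from the Abel--Dini theorem (see \cite{Nathanson}).
We use instead the summation argument from the theory of Banach function spaces \cite[Ch.~1]{BennettSharpley}, \cite{NekvindaPesa}, which also covers both endpoints.
For finite $q$, our second scalar fact is du Bois-Reymond's observation that no positive series converges most slowly \cite{duBois}, and its proof by adding tails is folklore.

Section~\ref{sec_notions} recalls the notions introduced in \cite{OR}.
Section~\ref{sec_linear} states the scalar lemma and the convolution theorem and compares the two proofs.
The complete argument is in Appendix~\ref{sec_app}.


\section{Notions of continuity and fading memory}
\label{sec_notions}

Let $\Zc$ and $\Yc$ be real normed spaces, let $\Bc$ be the closed unit ball of $\Zc$, and fix $p,q \in [1,\infty]$ with $1/p+1/q=1$.
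Sequences are indexed by $\Z_- = \{\dots,-1,0\}$, and their sums, products, and quotients are taken entry by entry.
We write $(\ell^p(\Zc),\|\cdot\|_p)$ for the usual sequence space, $\mathbb{B}^p(\Zc)$ for its closed unit ball, and $c_0(\Zc)$ for the sequences that tend to zero as $t \to -\infty$.
The \dfn{impulse} $\delta^t(u)$ has the entry $u \in \Zc$ at time $t$ and zeros elsewhere.
The \dfn{truncation} of a sequence $z$ at time $T$ is $P_T z = \sum_{t=T}^0 \delta^t(z_t)$.
For every $r \in [1,\infty]$,
\begin{equation}
\label{tail}
	\lim_{T \to -\infty} \|z-P_Tz\|_r = 0
	\qquad \text{if } z \in c_0(\Zc) \cap \ell^r(\Zc).
\end{equation}

\begin{assumption}
\label{asmpt}
The set of inputs $\ZS$ is closed under truncations and satisfies
\[
	c_0(\Zc) \cap \mathbb{B}^p(\Zc) \subseteq \ZS \subseteq \ell^p(\Zc).
\]
\end{assumption}

The two inclusions are the hypothesis of \cite[Thm.~10]{OR}, and closure under truncations is a special case of \cite[Assumption~1.(iii)]{OR}.
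The rest of that assumption, including convexity and symmetry, will not be needed.

\begin{definition}
A functional $H \colon \ZS \to \Yc$ is \dfn{minimally continuous} if each of the maps $H \circ \delta^t$ is continuous on $\Bc$.
It has the \dfn{minimal fading memory property (minimal FMP)} if $\lim_{T \to -\infty} H(P_Tz) = H(z)$ for every $z \in \ZS$.
\end{definition}

For $w \in (0,1]^{\Z_-}$, put $\|z\|_{w,p} = (\sum_t w_t \|z_t\|^p)^{1/p}$ if $p<\infty$ and $\|z\|_{w,\infty} = \sup_t w_t\|z_t\|$.
Since $w_t \leq 1$, in both cases
\begin{equation}
\label{norms}
	\|wz\|_p \leq \|z\|_{w,p} \leq \|z\|_p.
\end{equation}
Such a $w$ is a \dfn{weighting sequence} if $w_t$ tends monotonically to zero as $t \to -\infty$.

\begin{definition}
A functional $H \colon \ZS \to \Yc$ is \dfn{$p$-continuous} if it is continuous for $\|\cdot\|_p$.
It has the \dfn{$p$-weighted FMP} if it is continuous for $\|\cdot\|_{w,p}$ for some weighting sequence $w$.
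\end{definition}


\section{Linear functionals with fading memory}
\label{sec_linear}

\subsection{Main result}

A functional $H \colon \ZS \to \Yc$ is \dfn{linear} if it extends to a linear map $\tilde H$ on the span of $\ZS$.
For a sequence $\kappa$ of bounded linear maps, $\|\kappa\|_{\op,q}$ denotes the $\ell^q$-norm of the sequence of operator norms $\|\kappa_t\|_{\op}$.

\begin{definition}
A \dfn{convolution representation} of $H$ is a sequence of bounded linear maps $\kappa_t \colon \Zc \to \Yc$ such that, for every $z \in \ZS$,
\begin{equation}
\label{CR}
	H(z) = \lim_{T \to -\infty} \sum_{t=T}^0 \kappa_t(z_t)
\end{equation}
and the series converges absolutely.
\end{definition}

The following lemma contains the two scalar facts announced in the introduction.
Part (i) will supply a test input, and part (ii) a weight.

\begin{lemma}
\label{lem}
Let $a \in [0,\infty)^{\Z_-}$.
\begin{enumerate}[\upshape (i)]\itemsep=0em
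\item
If $\|a\|_q = \infty$, then $\sum_t a_t x_t = \infty$ for some non-negative $x \in c_0(\R) \cap \mathbb{B}^p(\R)$.
\item
If $a \in c_0(\R) \cap \ell^q(\R)$, then $\|a/w\|_q < \infty$ for some weighting sequence $w$.
\end{enumerate}
\end{lemma}

We can now state the theorem of Ortega and Rossmannek.

\begin{theorem}[\textbf{Convolution Theorem}]
\label{thm}
Let $\Yc$ be finite-dimensional, let $\ZS$ satisfy Assumption~\ref{asmpt}, and let $H \colon \ZS \to \Yc$ be linear.
Consider the following conditions.
\begin{itemize}\itemsep=0em
\item[\upshape (M)] $H$ is minimally continuous and has the minimal FMP.
\item[\upshape (K)] $H$ has a convolution representation with $\|\kappa\|_{\op,q}<\infty$.
\item[\upshape (C)] $H$ is $p$-continuous.
\item[\upshape (W)] $H$ has the $p$-weighted FMP.
\end{itemize}
They are related as follows.
\begin{enumerate}[\upshape (i)]\itemsep=0em
\item
For $p=1$, conditions {\upshape (M)}, {\upshape (K)}, and {\upshape (C)} are equivalent.
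Condition {\upshape (W)} holds exactly when $H$ has a convolution representation with $\|\kappa_t\|_{\op} \to 0$ as $t \to -\infty$.
\item
For $1<p<\infty$, all four conditions are equivalent.
\item
For $p=\infty$, conditions {\upshape (M)}, {\upshape (K)}, and {\upshape (W)} are equivalent.
If $\ZS \subseteq c_0(\Zc)$, they are also equivalent to {\upshape (C)}.
\end{enumerate}
\end{theorem}

\subsection{Discussion and examples}

\subsubsection{Comparison with the original proof}

The main implication is (M)$\Rightarrow$(K).
In \cite[Appendix~A]{OR}, absolute convergence of \eqref{CR} is obtained by splitting $\Yc$ into $2^{\dim \Yc}$ cones.
For finite $p$, uniform boundedness yields (C), and the identification of $\ell^p(\Zc)^*$ with $\ell^q(\Zc^*)$ then bounds the kernel.
For $p=\infty$, a different argument is based on the absolute convergence.
Here, one test input does all of this work for every $p$, and absolute convergence follows afterwards from H\"older's inequality.
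Likewise, Lemma~\ref{lem}.(ii) replaces both a quoted result on series, used there for $p>1$, and a separate construction for $p=1$.
We keep the routine parts of \cite{OR}: the definition of the kernel, the comparison with its coordinates, the weighted H\"older estimate, and the tests on truncations and impulses.

\subsubsection{Incomplete input spaces}

The uniform boundedness argument in \cite[Lemma~15]{OR} treats $\ell^p(\Zc)$ as a Banach space, which requires $\Zc$ to be complete.
The theorem does not assume this, and our proof does not use it.
Each entry of the test input is a real multiple of one fixed vector, so no limit is taken in $\Zc$.

\subsubsection{Edge cases}

The dimension of $\Yc$ enters only in the choice of a coordinate in Step~1 of the proof, and the inclusion $\ZS \subseteq c_0(\Zc)$ only in Step~3.
Examples from \cite{BoydChua,OR} show that neither hypothesis can be dropped.
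The identity of $\ell^2(\R)$ satisfies (M) but not (K), because $\|\kappa_t\|_{\op}=1$ for all $t$.
A Banach limit on $\ell^\infty(\R)$ satisfies (C) but not (M), because it is non-zero and vanishes on all truncations.


\section{Conclusion}

Once the input is aligned with a coordinate of the kernel, the convolution theorem becomes a statement about non-negative real sequences.
Both the test input and the weight are then sums of sequences whose norms decrease geometrically.
The two exceptional clauses of the theorem have a common source: $\ell^r$ is contained in $c_0$ only for finite $r$.
This affects the kernel when $p=1$ and the inputs when $p=\infty$.


\appendix

\section{Technical details for Section III}
\label{sec_app}

\subsection*{The scalar lemma}

For non-negative sequences $x^1,x^2,\dots$ and $r \in [1,\infty]$, we have
\begin{equation}
\label{triangle}
	\Big\| \sum_{k \geq 1} x^k \Big\|_r \leq \sum_{k \geq 1} \|x^k\|_r.
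\end{equation}
To see this, apply the triangle inequality to $\sum_{k \leq n} P_Tx^k$, let $n \to \infty$, and then let $T \to -\infty$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem}}]
(i)
For each $k \geq 1$, take a truncation $b$ of $a$ with $\|b\|_q \geq 2^k$.
If $q<\infty$, let $v^k = (b/\|b\|_q)^{q-1}$ on the support of $b$ and $v^k=0$ elsewhere.
If $q=\infty$, let $v^k$ be the unit impulse at a largest entry of $b$.
In either case, $\|v^k\|_p=1$ and $\sum_t a_t v^k_t = \|b\|_q \geq 2^k$.
Put $x = \sum_k 2^{-k}v^k$.
Then $\|x\|_p \leq 1$ by \eqref{triangle}, and $x \in c_0(\R)$ as a uniform limit of finitely supported sequences.
All terms being non-negative,
\[
	\sum_t a_tx_t = \sum_k 2^{-k} \sum_t a_t v^k_t \geq \sum_k 1 = \infty.
\]

(ii)
By \eqref{tail}, there are times $0>T_1>T_2>\cdots$ with $\|a-P_{T_k}a\|_q \leq 2^{-k}$.
The formula $1/w_t = 1+\#\{k : t<T_k\}$ defines a weighting sequence, and \eqref{triangle} gives
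\[
	\|a/w\|_q = \Big\| a + \sum_k (a-P_{T_k}a) \Big\|_q \leq \|a\|_q+1. \qedhere
\]
\end{proof}

\subsection*{The convolution theorem}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm}}]
Let (K$_0$) be the condition that (K) holds with $\|\kappa_t\|_{\op} \to 0$ as $t \to -\infty$.
If $p>1$, then $q<\infty$, so (K$_0$) is the same as (K).
If $p=1$, then (K$_0$) is the last condition in part (i), since null sequences are bounded.
Moreover, $\ZS \subseteq c_0(\Zc)$ whenever $p<\infty$.
All three parts therefore follow once we show that
\[
	\text{(M)} \Leftrightarrow \text{(K)},
	\qquad
	\text{(W)} \Leftrightarrow \text{(K$_0$)},
	\qquad
	\text{and, if } \ZS \subseteq c_0(\Zc), \quad \text{(C)} \Leftrightarrow \text{(K)}.
\]

\medskip\noindent
\textbf{Step 1: (M) implies (K).}
The maps $\kappa_t = \tilde H \circ \delta^t$ are linear on $\Zc$ and continuous on $\Bc$, hence bounded.
Since $H(P_Tz) = \sum_{t=T}^0 \kappa_t(z_t)$, the minimal FMP gives \eqref{CR}.

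Suppose that $\|\kappa\|_{\op,q}=\infty$.
The coordinate functionals $L_1,\dots,L_d$ of a basis of unit vectors of $\Yc$ are continuous and satisfy $\|\kappa_t\|_{\op} \leq \sum_j \|L_j \circ \kappa_t\|_{\op}$.
Hence one of them, say $L$, has $\|L \circ \kappa\|_{\op,q}=\infty$.
As $\Bc=-\Bc$, we can choose $u_t \in \Bc$ with
\[
	a_t := L(\kappa_t(u_t)) \geq \tfrac12 \|L \circ \kappa_t\|_{\op}.
\]
Then $\|a\|_q=\infty$.
Take $x$ from Lemma~\ref{lem}.(i) and set $z_t = x_tu_t$.
This input lies in $c_0(\Zc) \cap \mathbb{B}^p(\Zc) \subseteq \ZS$, and \eqref{CR} yields $L(H(z)) = \sum_t a_tx_t = \infty$, which is absurd.
Thus $\|\kappa\|_{\op,q}<\infty$, and \eqref{CR} converges absolutely on $\ZS \subseteq \ell^p(\Zc)$ by H\"older's inequality.

\medskip\noindent
\textbf{Step 2: (K) implies (M) and (C), and (K$_0$) implies (W).}
By \eqref{CR}, $H \circ \delta^t = \kappa_t$ on $\Bc$, and the values $H(P_Tz)$ are the partial sums of the series for $H(z)$.
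This gives (M).
Now put $a_t = \|\kappa_t\|_{\op}$.
For $z,z' \in \ZS$ and any $w \in (0,1]^{\Z_-}$ with $\|a/w\|_q<\infty$, H\"older's inequality and \eqref{norms} give
\[
	\|H(z)-H(z')\| \leq \sum_t \frac{a_t}{w_t} \, w_t\|z_t-z'_t\| \leq \|a/w\|_q \, \|z-z'\|_{w,p}.
\]
The choice $w \equiv 1$ proves (C).
Under (K$_0$), the weight from Lemma~\ref{lem}.(ii) proves (W).

\medskip\noindent
\textbf{Step 3: (W) implies (M), and so does (C) if $\ZS \subseteq c_0(\Zc)$.}
Each $\delta^t$ is $1$-Lipschitz for both $\|\cdot\|_p$ and $\|\cdot\|_{w,p}$, which gives minimal continuity.
For the minimal FMP, it suffices that $P_Tz \to z$ in the norm for which $H$ is continuous.
If $\ZS \subseteq c_0(\Zc)$, this holds in both norms by \eqref{tail} and \eqref{norms}.
Only (W) with $p=\infty$ remains, and there $\|z-P_Tz\|_{w,\infty} \leq w_T\|z\|_\infty \to 0$.

\medskip\noindent
\textbf{Step 4: (W) implies (K$_0$).}
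Steps 3 and 1 give (K), so we may assume that $p=1$.
Let $w$ be as in (W), and choose $u_t \in \Bc$ with $\|\kappa_t(u_t)\| \geq \frac12\|\kappa_t\|_{\op}$.
Since $\|\delta^t(u_t)\|_{w,1} \leq w_t \to 0$, continuity of $H$ at zero gives $\|\kappa_t\|_{\op} \leq 2\|H(\delta^t(u_t))\| \to 0$.
\end{proof}


\begin{thebibliography}{10}

\bibitem{Bainier}
G.~Bainier, A.~Chaillet, R.~Sepulchre, and A.~Franci.
State-space fading memory.
arXiv:2603.23814 (2026).

\bibitem{BennettSharpley}
C.~Bennett and R.~Sharpley.
\textit{Interpolation of Operators}.
Academic Press, 1988.

\bibitem{BoydChua}
S.~Boyd and L.~O.~Chua.
Fading memory and the problem of approximating nonlinear operators with Volterra series.
\textit{IEEE Trans. Circuits Syst.} 32 (1985), 1150--1161.

\bibitem{duBois}
P.~du Bois-Reymond.
Eine neue Theorie der Convergenz und Divergenz von Reihen mit positiven Gliedern.
\textit{J. Reine Angew. Math.} 76 (1873), 61--91.

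\bibitem{Landau}
E.~Landau.
\"Uber einen Konvergenzsatz.
\textit{Nachr. Ges. Wiss. G\"ottingen, Math.-Phys. Kl.} (1907), 25--27.

\bibitem{Maddox}
I.~J.~Maddox.
Generalized K\"othe-Toeplitz duals.
\textit{Int. J. Math. Math. Sci.} 3 (1980), 423--432.

\bibitem{Nathanson}
M.~B.~Nathanson.
Landau's converse to H\"older's inequality.
arXiv:2404.00843 (2024).

\bibitem{NekvindaPesa}
A.~Nekvinda and D.~Pe\v{s}a.
On the properties of quasi-Banach function spaces.
arXiv:2004.09435 (2020).

\bibitem{OR}
J.-P.~Ortega and F.~Rossmannek.
Fading memory and the convolution theorem.
arXiv:2408.07386 (2024).

\bibitem{Unser}
M.~Unser.
A note on BIBO stability.
\textit{IEEE Trans. Signal Process.} 68 (2020), 5904--5913.

\end{thebibliography}

\end{document}
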